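\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{A Short Convergence Proof for MISA:\\ One Descent Step per Block Epoch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Module-wise Importance Sampling (MISA) saves memory in language model training by sampling one block of weights at a time and applying $T$ stochastic Adam-type updates to it. Liu et al.\ showed that $N$ such epochs of its AMSGrad form bring the average squared gradient norm down to $\mathcal O(1/\sqrt{NT}+1/N)$. Their proof follows a virtual sequence through every inner update. We give a self-contained proof of about one page. Its only lemma says that a whole epoch is one minibatch gradient step, with a scalar step size known in advance, plus a small error. The proof uses the same assumptions and recovers the stated leading constant. One further estimate, which the original theorem does not need, makes the $\mathcal O(1/N)$ term independent of $T$.
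\end{abstract}

\section{Introduction}

Optimizer states take up much of the memory needed to train a large language model. Block methods such as BAdam~\cite{badam} and LISA~\cite{lisa} reduce this cost by keeping only part of the model active. MISA, due to Liu, Deng, He, Wang, Yao and Yuan~\cite{misa}, takes the blocks to be single weight matrices and samples them according to their past gradient norms. Its convergence theorem covers gradient noise, momentum, adaptive scaling and repeated updates of the sampled block.

\textbf{Motivating question.} The theorem concerns only the iterates at which a new block is drawn. Most of its proof, however, concerns the steps between them.
\begin{center}
\fbox{\parbox{0.93\linewidth}{\textit{Q. Can the theorem be proved without tracking the loss inside an epoch?}}}
\end{center}

\textbf{Main contributions.} We show that it can.
\begin{itemize}
\item[\textbf{C1.}] \textbf{A short proof.} Lemma~\ref{lem:epoch} writes an epoch as one perturbed gradient step. The usual descent argument for SGD then gives the theorem of~\cite{misa} with its explicit constant (Theorem~\ref{thm:formal}). We use no lemma of~\cite{misa} and no outside convergence result.
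\item[\textbf{C2.}] \textbf{Two complements.} The $\mathcal O(1/N)$ remainder in~\cite{misa} grows with $T$. Theorem~\ref{thm:uniform} removes this dependence. Proposition~\ref{prop:counter} explains why the theorem has to be stated for the AMSGrad form of the method. Neither result is used in C1.
\end{itemize}

\section{Related Work}

\textbf{Adaptive block methods.} BAdam~\cite{badam} is analyzed with exact gradients, and Seraghiti~\cite{badag} studies block AdaGrad under several selection rules. The only earlier proof of the MISA theorem that we know is the one in~\cite[Appendix D]{misa}. We keep two of its observations: the sampling probabilities are bounded below, and an epoch moves the iterate by $\mathcal O(\alpha T)$ at learning rate $\alpha$. The closing momentum step that we exploit was also introduced there, to make the virtual and true iterates agree at the end of an epoch.

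\textbf{Analyses of AMSGrad.} AMSGrad is due to Reddi, Kale and Kumar~\cite{amsgrad}, and the max-norm variant used in MISA appears in LDAdam~\cite{ldadam}. Virtual iterates, together with telescoping differences of a monotone preconditioner, are the standard tools for these methods~\cite{chen,zhou,ldadam}. We keep the telescoping, in scalar form. Comparing an adaptive step size with one that does not depend on the current sample is also standard~\cite{ward,defossez}.

\textbf{Local updates and biased gradients.} Viewing a round of local updates as one step is familiar from federated learning~\cite{fedopt,fednova}, as is absorbing the local drift into the descent term~\cite{scaffold}. The closest such works are Wang et al.~\cite{localadapt}, who write a round of adaptive updates as a weighted sum of gradients, and Sun et al.~\cite{fedlada}, whose analysis of local AMSGrad uses the preconditioner from the start of the round. Our inequality~\eqref{eq:descent} is a variant of the biased-SGD lemma of Ajalloeian and Stich~\cite[Lemma 2]{biased}. We derive it here because our error is correlated with the noise. What we add to these ideas is the direct, pathwise reduction of a MISA epoch to that inequality.

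\section{Module-wise Importance Sampling}

\subsection{Problem Formulation}
The task is to minimize $f(\theta)=\E_\xi[F(\theta;\xi)]$ over $\mathbb R^d$, where the coordinates are partitioned into $B$ blocks, or modules. We write $\nabla_b f$ for the gradient in block $b$. Block vectors are padded with zeros when they are added to $\theta$. With $\theta^n=\theta^{n,0}$ the iterate at the start of epoch $n$, the quantity to bound is
\[
R_N=\frac1N\sum_{n=1}^N\E\|\nabla f(\theta^{n})\|^2 .
\]

\subsection{The MISA Method}
Algorithm~\ref{alg:misa} is the ``analytical view'' of MISA~\cite[Algorithm 3]{misa}, for which the original theorem is proved. Squares and maxima of vectors are taken entrywise, and the epoch index is omitted from inner variables.

\begin{algorithm}[H]
\caption{\textbf{MISA, analytical view}}\label{alg:misa}
\begin{algorithmic}[1]
\REQUIRE $\theta^1$; integers $N,T\ge1$; $\alpha,\eta,\eps>0$; $\beta,\beta_1,\beta_2\in(0,1)$
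\STATE Set $C_1=\beta_1/(1-\beta_1)$, $M_1=0$, and scores $s_1=\dots=s_B=0$
\FOR{$n=1,\dots,N$}
\STATE Draw the block $\tau_n=b$ with probability $p_b^n=e^{\eta s_b}/\sum_j e^{\eta s_j}$
\STATE $\theta^{n,0}=\theta^n$, \quad $m_0=0$, \quad $v_0=\tilde v_0=M_n\mathbf 1$
\FOR{$t=1,\dots,T$}
\STATE Compute a stochastic gradient $g_t$ for block $\tau_n$ at $\theta^{n,t-1}$
\STATE $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, \quad $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\STATE $\tilde v_t=\max(v_t,\|\tilde v_{t-1}\|_\infty)$, \quad $\Gamma_t=\operatorname{Diag}(\tilde v_t+\eps)^{-1/2}$
\STATE $\theta^{n,t}=\theta^{n,t-1}-\alpha\Gamma_tm_t$
\ENDFOR
\STATE $\theta^{n+1}=\theta^{n,T}-\alpha C_1\Gamma_Tm_T$ \hfill $\triangleright$ closing momentum step
\STATE $M_{n+1}=\|\tilde v_T\|_\infty$, \quad $s_{\tau_n}\gets\beta s_{\tau_n}+(1-\beta)\frac1T\sum_{t=1}^T\|g_t\|^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

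\begin{remark}[\textsc{Conventions}]\label{rem:conv}
Where the statements and proofs in~\cite{misa} differ, we follow the proofs. They take $\tilde v_0=v_0$ and use $\tilde v_T$ in the closing step, where the pseudocode prints $v_T$. They also use $C_0=\sqrt{G^2+\eps}$, where $G$ bounds the stochastic gradients, while the theorem statement prints the reciprocal. Appendix~\ref{app:counter} shows that convergence can fail with $v_T$ in the closing step. It can also fail for the practical variant~\cite[Algorithm 1]{misa}, which resets $v$ to zero and takes no maximum.
\end{remark}

\section{Convergence Analysis}

\textbf{The existing analysis.} The proof in~\cite{misa} applies smoothness at every inner step to the virtual iterate $\theta^{n,t}-\alpha C_1\Gamma_tm_t$. This gives four terms, and each is split again and estimated. The result then has to be transferred from inner gradients to the gradient at $\theta^n$. Table~\ref{tab:compare} compares the two arguments.

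\textbf{Analysis highlights.} We use two facts about a whole epoch. (1) Once the closing step is counted, the momenta add up to exactly $g_1+\dots+g_T$, and their lengths add up to at most $TG$. So $\beta_1$ drops out before $f$ is considered. (2) All the matrices $\alpha T\Gamma_t$ lie between $\lambda_{n+1}I$ and $\lambda_nI$, for a nonincreasing scalar sequence $\lambda_n$ whose $n$th term is known before epoch $n$ begins. Replacing them all by $\lambda_nI$ changes the update by at most $G(\lambda_n-\lambda_{n+1})$, and these errors telescope.

\begin{table}[H]
\centering\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to~\cite{misa}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Liu et al. & This paper\\
\midrule
Momentum & virtual iterates, moment bounds (Lemma 2) & the two sums in \eqref{eq:mom}\\
Preconditioner & two sums of matrix norms (Lemma 1) & one scalar telescoping sum\\
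Descent inequality & every inner step, four terms (Corollary 2) & once per epoch, one error vector\\
Inner gradients & transferred to $\theta^n$ (Corollary 3) & included in the error vector\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Main results.} The guarantee of~\cite{misa} is the following.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be smooth and bounded below, and let the stochastic block gradients be unbiased, with bounded norm and variance. For every $T\ge1$, Algorithm~\ref{alg:misa} with a suitable $\alpha$ satisfies
\[
R_N=\mathcal O\Big(\frac1{\sqrt{NT}}+\frac1N\Big).
\]
\end{theorem}

Appendix~\ref{app:theory} gives the formal statement and the complete proof. There, as in~\cite{misa}, the coefficient of $1/N$ depends on $T$. Appendix~\ref{app:uniform} obtains constants that do not.

\begin{remark}[\textsc{Several active modules}]
Sampling enters the proofs only through~\eqref{eq:sample}. They therefore apply unchanged when $\tau_n$ is a set of modules, provided that each module is included with conditional probability at least $\pi>0$ and the gradient assumptions hold for the active set.
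\end{remark}

\section{Conclusion and Limitation}

\textbf{Conclusions.} An epoch of MISA is a block SGD step with batch size $T$, up to a drift error and a telescoping error. The convergence theorem follows from this fact and one descent inequality.

\textbf{Limitations.} As in~\cite{misa}, we assume bounded stochastic gradients, and the constants deteriorate as $\eps$ or the smallest sampling probability tends to zero. A guarantee for the practical variant would need further hypotheses.

{\small
\begin{thebibliography}{99}
\bibitem{biased} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{chen} X.~Chen, S.~Liu, R.~Sun, and M.~Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. In \emph{ICLR}, 2019.
\bibitem{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
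\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.
\bibitem{misa} Y.~Liu, R.~Deng, Y.~He, X.~Wang, T.~Yao, and K.~Yuan. MISA: Memory-efficient LLMs optimization with module-wise importance sampling. In \emph{NeurIPS}, 2025. arXiv:2511.00056.
\bibitem{badam} Q.~Luo, H.~Yu, and X.~Li. BAdam: A memory efficient full parameter optimization method for large language models. In \emph{NeurIPS}, 2024. arXiv:2404.02827.
\bibitem{lisa} R.~Pan, X.~Liu, S.~Diao, R.~Pi, J.~Zhang, C.~Han, and T.~Zhang. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. In \emph{NeurIPS}, 2024.
\bibitem{fedopt} S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B. McMahan. Adaptive federated optimization. In \emph{ICLR}, 2021.
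\bibitem{amsgrad} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
\bibitem{ldadam} T.~Robert, M.~Safaryan, I.-V. Modoranu, and D.~Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. arXiv:2410.16103, 2024.
\bibitem{badag} G.~Seraghiti. bAdag: An adaptive block coordinate gradient method for smooth nonconvex functions. arXiv:2606.11791, 2026.
\bibitem{fedlada} Y.~Sun, L.~Shen, H.~Sun, L.~Ding, and D.~Tao. Efficient federated learning via local adaptive amended optimizer with linear speedup. arXiv:2308.00522, 2023.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.
\bibitem{localadapt} J.~Wang, Z.~Xu, Z.~Garrett, Z.~Charles, L.~Liu, and G.~Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.
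\bibitem{ward} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.
\bibitem{zhou} D.~Zhou, J.~Chen, Y.~Cao, Z.~Yang, and Q.~Gu. On the convergence of adaptive gradient methods for nonconvex optimization. \emph{TMLR}, 2024.
\end{thebibliography}
}

\appendix

\section{Theoretical Analysis}\label{app:theory}

\subsection{Notation and Assumptions}
Within epoch $n$, put $h_t=\nabla_{\tau_n}f(\theta^{n,t-1})$ and $h=h_1=\nabla_{\tau_n}f(\theta^n)$. Let $\mathcal F_{n,t}$ be the history just before $g_t$ is drawn, which includes $\tau_n$, and let $\E_n=\E[\,\cdot\mid\mathcal F_{n,1}]$. The constants $L,G,\Delta_0$ are positive, and $C_0=\sqrt{G^2+\eps}$.

\begin{assumption}\label{as:1}
$\nabla f$ is $L$-Lipschitz, and $f(\theta^1)-\inf f\le\Delta_0$.
\end{assumption}
\begin{assumption}\label{as:2}
$\E[g_t\mid\mathcal F_{n,t}]=h_t$, and $\|g_t\|\le G$ almost surely.
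\end{assumption}
\begin{assumption}\label{as:3}
$\E[\|g_t-h_t\|^2\mid\mathcal F_{n,t}]\le\sigma^2$.
\end{assumption}

Averages and maxima preserve the interval $[0,G^2]$, so it contains all scores and all entries of $v_t$ and $\tilde v_t$. In particular $p_b^n\ge e^{-\eta G^2}/B$. Let $\pi>0$ be this or any other constant lower bound on the $p_b^n$. Then
\begin{equation}\label{eq:sample}
\E\|h\|^2=\E\sum_{b=1}^Bp_b^n\|\nabla_bf(\theta^n)\|^2\ge\pi\,\E\|\nabla f(\theta^n)\|^2 .
\end{equation}
Define $\lambda_n=\alpha T/\sqrt{M_n+\eps}$, which is determined before epoch $n$. Every entry of $\tilde v_t$ is at least $\|\tilde v_{t-1}\|_\infty$, so throughout epoch $n$ these entries lie in $[M_n,M_{n+1}]$. Hence
\begin{equation}\label{eq:sandwich}
\lambda_{n+1}I\preceq\alpha T\,\Gamma_t\preceq\lambda_nI,
\qquad
\frac{\alpha T}{C_0}\le\lambda_n\le\lambda_1=\frac{\alpha T}{\sqrt\eps}.
\end{equation}
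Put $\rho_n=1-\lambda_{n+1}/\lambda_n\in[0,1]$.

\begin{lemma}[An epoch is one step]\label{lem:epoch}
Let $z=\frac1T\sum_{t=1}^T(g_t-h_t)$. Then
\[
\theta^{n+1}=\theta^n-\lambda_n(h+z+e),\qquad\text{where}\quad\|e\|\le G(\rho_n+L\lambda_n).
\]
\end{lemma}

\begin{proof}
The momentum recursion can be written as $(1+C_1)m_t-C_1m_{t-1}=g_t$. By the triangle inequality, $(1+C_1)\|m_t\|-C_1\|m_{t-1}\|\le G$. Sum both relations over $t$, using $m_0=0$. With $w_t=1$ for $t<T$ and $w_T=1+C_1$, we get
\begin{equation}\label{eq:mom}
\sum_{t=1}^Tw_tm_t=\sum_{t=1}^Tg_t,\qquad\sum_{t=1}^Tw_t\|m_t\|\le TG .
\end{equation}
The algorithm gives $\theta^n-\theta^{n+1}=\alpha\sum_tw_t\Gamma_tm_t$. By the identity in~\eqref{eq:mom}, the claimed formula therefore holds with
\begin{equation}\label{eq:error}
e=\frac1T\sum_{t=1}^Tw_t\Big(\frac{\alpha T\,\Gamma_t}{\lambda_n}-I\Big)m_t+\frac1T\sum_{t=1}^T(h_t-h).
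\end{equation}
By \eqref{eq:sandwich} and \eqref{eq:mom}, the first term has norm at most $\rho_nG$, and each inner iterate lies within $\frac{\lambda_n}{T}\sum_t\|m_t\|\le\lambda_nG$ of $\theta^n$. Thus $\|h_t-h\|\le L\lambda_nG$, which bounds the second term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informal}}

\begin{theorem}[MISA convergence]\label{thm:formal}
Under Assumptions \ref{as:1}--\ref{as:3}, for all $N,T\ge1$ and every $\alpha>0$,
\begin{equation}\label{eq:main}
R_N\le\frac{2C_0}{\pi}\left(\frac{\Delta_0}{\alpha NT}+\frac{\alpha L\sigma^2}{\eps}+\frac{2\alpha^2T^2L^2G^2}{\eps^{3/2}}+\frac{G^2}{N\sqrt\eps}\right).
\end{equation}
In particular, let $A=TL\sigma^2+2LG^2C_1^2$ and $\alpha=\sqrt{\eps\Delta_0/(NA)}$. Then
\begin{equation}\label{eq:rate}
R_N\le\frac1{\sqrt N}\,\frac{4C_0\sqrt{\Delta_0\,[TL\sigma^2+2LG^2C_1^2]}}{T\pi\sqrt\eps}
+\frac1N\,\frac{2C_0G^2}{\pi\sqrt\eps}\Big(1+\frac{2T^2L^2\Delta_0}{A}\Big).
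\end{equation}
\end{theorem}

Inequality~\eqref{eq:rate} is~\cite[Theorem 2]{misa}, at the learning rate chosen there and with an explicit $\mathcal O(1/N)$ term.

\begin{proof}
Suppose first that $L\lambda_1\le\frac12$. The vector $z$ is an average of $T$ martingale differences, so $\E_nz=0$ and $\E_n\|z\|^2\le\sigma^2/T$. Apply smoothness to the step in Lemma~\ref{lem:epoch}, which is supported on block $\tau_n$. Since $\E_n$ treats $h$ and $\lambda_n$ as constants, and $\|h+z+e\|^2\le2\|h+e\|^2+2\|z\|^2$,
\begin{align}
\E_nf(\theta^{n+1})-f(\theta^n)
&\le\E_n\big[-\lambda_n\langle h,h+e\rangle+L\lambda_n^2\|h+e\|^2\big]+\frac{L\lambda_n^2\sigma^2}{T}\notag\\
&\le-\frac{\lambda_n}2\|h\|^2+\frac{\lambda_n}2\E_n\|e\|^2+\frac{L\lambda_n^2\sigma^2}{T}.\label{eq:descent}
\end{align}
The second line uses $L\lambda_n\le\frac12$ and $\|h+e\|^2-2\langle h,h+e\rangle=\|e\|^2-\|h\|^2$. Lemma~\ref{lem:epoch} and $\rho_n^2\le\rho_n$ give
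\[
\frac{\lambda_n}2\|e\|^2\le G^2(\lambda_n-\lambda_{n+1})+G^2L^2\lambda_n^3 .
\]
Take expectations in~\eqref{eq:descent} and sum over $n$. Both $f(\theta^n)$ and $\lambda_n$ telescope, so by \eqref{eq:sample} and \eqref{eq:sandwich},
\[
\frac{\pi\alpha T}{2C_0}\,NR_N\le\Delta_0+\frac{NL\lambda_1^2\sigma^2}{T}+NG^2L^2\lambda_1^3+G^2\lambda_1 .
\]
Substituting $\lambda_1=\alpha T/\sqrt\eps$ proves~\eqref{eq:main} in this case.

If $L\lambda_1>\frac12$, use $\|h\|=\|\E_ng_1\|\le G$ in~\eqref{eq:sample} to get $R_N\le G^2/\pi$. The third term of~\eqref{eq:main} contributes $4C_0(L\lambda_1)^2G^2/(\pi\sqrt\eps)\ge G^2/\pi$, so \eqref{eq:main} holds again.

For the stated $\alpha$, each of the first two terms in the parentheses of~\eqref{eq:main} is at most $\sqrt{\Delta_0A}/(T\sqrt{\eps N})$, because $L\sigma^2\le A/T$. The other two give the remainder in~\eqref{eq:rate}.
\end{proof}

\section{A Rate That Is Uniform in $T$}\label{app:uniform}

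The term $\alpha^2T^2$ in~\eqref{eq:main} also occurs in the proof in~\cite{misa}. For $\sigma>0$ it makes the remainder of order $T/N$. It disappears if the movement within an epoch is estimated in mean square.

\begin{theorem}\label{thm:uniform}
Under Assumptions \ref{as:1}--\ref{as:3}, let $\alpha=\min\big\{\frac{\sqrt\eps}{4LT},\sqrt{\frac{\eps\Delta_0}{L\sigma^2NT}}\big\}$, where the second entry is $+\infty$ if $\sigma=0$. Then for all $N,T\ge1$,
\[
R_N\le\frac{C_0}{\pi\sqrt\eps}\left(8\sigma\sqrt{\frac{L\Delta_0}{NT}}+\frac{12L\Delta_0+8G^2}{N}\right).
\]
\end{theorem}

\begin{proof}
Fix $n$ and write $|X|_n=(\E_n\|X\|^2)^{1/2}$. Put $D=\max_{0\le t\le T}|\theta^{n,t}-\theta^n|_n$, which is finite, and $r=LD+G|\rho_n|_n$. By~\eqref{eq:error}, $|e|_n\le r$.

Splitting $g_i=h+(g_i-h_i)+(h_i-h)$ shows that $S_t=\sum_{i\le t}g_i$ satisfies
\[
|S_t|_n\le T\big(\|h\|+\sigma/\sqrt T+LD\big)\qquad(t\le T).
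\]
The sums $P_t=\sum_{i\le t}m_i$ obey $P_0=0$ and $P_t=\beta_1P_{t-1}+(1-\beta_1)S_t$, so they satisfy the same bound by induction. By \eqref{eq:sandwich} and \eqref{eq:mom}, $\theta^n-\theta^{n,t}$ differs from $\lambda_nP_t/T$ by at most $\lambda_n\rho_nG$ in norm. Hence $D\le\lambda_n(\|h\|+\sigma/\sqrt T+r)$, and so
\[
(1-L\lambda_n)\,r\le L\lambda_n\|h\|+L\lambda_n\sigma/\sqrt T+G|\rho_n|_n .
\]
Now use $L\lambda_n\le\frac14$, $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\rho_n^2\le\rho_n$ to get
\[
\E_n\|e\|^2\le r^2\le\frac13\|h\|^2+\frac43\,\frac{L\lambda_n\sigma^2}{T}+\frac{16}3G^2\,\E_n\rho_n .
\]
With this estimate, \eqref{eq:descent} becomes
\[
\E_nf(\theta^{n+1})-f(\theta^n)\le-\frac{\lambda_n}3\|h\|^2+\frac53\,\frac{L\lambda_n^2\sigma^2}{T}+\frac83G^2\,\E_n[\lambda_n-\lambda_{n+1}] .
\]
Summing as before gives
\[
R_N\le\frac{C_0}{\pi}\left(\frac{3\Delta_0}{\alpha NT}+\frac{5\alpha L\sigma^2}{\eps}+\frac{8G^2}{N\sqrt\eps}\right).
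\]
Substitute $\alpha$, bounding $1/\alpha$ by the sum of the reciprocals of the two entries of the minimum.
\end{proof}

\section{Why the Analytical View Is Needed}\label{app:counter}

The following example supports Remark~\ref{rem:conv}. Its mechanism, that adaptive scaling discounts rare large gradients, is the one found by Reddi, Kale and Kumar~\cite{amsgrad}.

\begin{proposition}\label{prop:counter}
Fix $\eps>0$ and $\beta_1,\beta_2\in(0,1)$. Modify Algorithm~\ref{alg:misa} in either of two ways:
\begin{itemize}
\item[(a)] use $v_T$ in place of $\tilde v_T$ in the closing step;
\item[(b)] start every epoch with $v_0=0$ and use $v_t$ in place of $\tilde v_t$ throughout, as in~\cite[Algorithm 1]{misa}.
\end{itemize}
There is a problem with $d=B=T=1$ satisfying Assumptions \ref{as:1}--\ref{as:3}, and a constant $c>0$, such that $\sqrt{R_N}\ge c-4/N$ for all $N$ and all $\alpha>0$.
\end{proposition}

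\begin{proof}
Take $f(\theta)=2\sqrt{1+\theta^2}$, $\theta^1=1$ and $g=f'(\theta)+\xi$. The noise $\xi$ is drawn independently at each step, and equals $2$ with probability $\frac13$ and $-1$ otherwise. The assumptions hold with $L=2$, $G=4$ and $\sigma^2=2$. In both variants $\theta^{n+1}=\theta^n-\alpha\phi_M(g)$, where $\phi_M(g)=g\,\omega_M(g^2)$ and
\[
\omega_M(x)=\frac{1-\beta_1}{\sqrt{\max(v,M)+\eps}}+\frac{\beta_1}{\sqrt{v+\eps}},\qquad v=\beta_2M+(1-\beta_2)x .
\]
Here $M=M_n\in[0,16]$ in (a), and $M=0$ in (b).

Each $\omega_M$ is strictly decreasing, so $\E\phi_M(\xi)=\frac23(\omega_M(4)-\omega_M(1))<0$. By continuity, this is at most some $-\mu<0$ for all $M\in[0,16]$. These functions $\phi_M$ also have a common Lipschitz constant $\ell$ on $[-4,4]$. Since $M$ and $\theta^n$ are determined before $\xi$ is drawn,
\[
\E[\theta^{n+1}-\theta^n]\ge\alpha\big(\mu-\ell\,\E|f'(\theta^n)|\big).
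\]
Each step has length at most $4\ell\alpha$. If $\theta^n\ge1$, then $g\ge\sqrt2-1>0$ and the iterate decreases. By induction, $\theta^{N+1}\le1+4\ell\alpha$. Summing the last display and applying Cauchy--Schwarz gives $4\ell\alpha\ge\alpha N(\mu-\ell\sqrt{R_N})$. This is the claim with $c=\mu/\ell$.
\end{proof}

\end{document}
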